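# The Sharp Threshold and Exact Error for Random Walk Concentration in the Degree-Corrected Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kloumann, Ugander and Kleinberg [12] derived personalized PageRank as a classifier for the stochastic block model. Their key step shows that landing probabilities, defined as normalized walk counts, concentrate around the solution of a small linear system. Ragain [16] carried this step over to the directed degree-corrected stochastic block model (DCSBM). His main theorem says that, for large $n$, every node's landing probability is within a factor $1\pm\epsilon$ of its degree parameter times a quantity depending only on its community.

That theorem treats a fixed number of steps and a start spread over a whole community, and it gives no rate. Seed set expansion usually starts from a few nodes of a sparse graph, where the number of steps must grow with $n$.

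We ask (i) for exactly which degrees, seed sets and walk lengths the conclusion holds, (ii) how large the worst relative error is, and (iii) whether the simple random walk behaves like the normalized walk count.

We answer (i) for DCSBMs with comparable edge probabilities. If $d$ is the leading eigenvalue of the matrix of edge probabilities and there are $m$ seeds, then the conclusion holds at step $k$ **if and only if**
$$d\gg\log n\qquad\text{and}\qquad m\,d^k\gg n\log n .$$
Here $d$, $m$ and $k$ may depend on $n$ in any way. For (ii) we determine the worst relative error up to a factor $1+o(1)$, including in the critical window where it does not vanish. For (iii) we show that the simple random walk concentrates, from all seeds at once, at time $\log n/\log d$ to first order, but that it does not obey the exact criterion above.

## 2 Related Work

### Landing probabilities in block models

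The DCSBM is due to Karrer and Newman [11]. Several quantitative concentration results have appeared since [12, 16]. Li, Chien and Milenkovic [15] bound the $\ell_1$ and $\ell_2$ errors of landing probabilities when degrees are $\omega(\log n)$. Chen, Zhang and Rohe [7] bound the entrywise error of personalized PageRank relative to its largest entry. Neither determines the relative error at each node.

The closest result is by Zhang and Tang [21]. For undirected block models and fixed $k\ge4$, they obtain relative error $O(\sqrt{\log n/d})$ in every $k$-step transition probability when $d\ge n^{2/(k-1)+\delta}$. In the directed model, our Theorem 2 gives this rate once $d^{k-1}\gg n\log n$, and it also covers all degrees $d\gg\log n$. Undirected walks can backtrack, so our thresholds are not claimed for their model.

For random digraphs, Cooper and Frieze [9] approximate the stationary distribution entrywise. Bianchi and Passuello [3] and Bianchi, Passuello and Quattropani [4] study mixing in total variation. The entrywise statement in [4, Corollary 5] is at a time larger than the mixing time by a factor of order $\log n$.

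### Extension counts

Walk counts are related to counts of a *fixed* rooted graph in $G(n,p)$. For strictly balanced rooted graphs, Spencer [19] proved uniform concentration when the mean is $\gg\log n$. Šileikis and Warnke [18] proved the converse when a root is attached to the rest of the graph, and found the error up to constants. Araújo, Griffiths, Šileikis and Warnke [2] found the asymptotic maximum for fixed trees with one root, the undirected analogue of our case $m=n$ with $k$ fixed. Vakhrushev and Zhukovskii [20] found limit laws for maxima in dense graphs. For one seed, the scale $d^k\asymp n\log n$ is that of Bollobás's diameter threshold [6].

Theorem 1 goes beyond these counting results by allowing unbounded lengths, arbitrary seed sets and inhomogeneous edge probabilities, while keeping the exact constant.

### Methods

We delete the edges into a node to gain independence, a leave-one-out device familiar from [1, 8]. Our step-by-step encoding of walks follows Füredi and Komlós [10]. The lower bounds use Cramér's exponential tilting and Sellke's exponential clocks [17].

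## 3 Preliminaries and Notation

### The DCSBM

The graph $G$ is directed and has no loops. Its $n$ nodes form communities $V_1,\dots,V_C$, and $c(x)$ is the community of $x$. For $x\ne y$, the adjacency entries $A_{xy}$ are independent Bernoulli variables with means $p_{xy}=\theta_x\theta_y\omega_{c(x)c(y)}$. We fix $C$ and $\kappa>1$ and assume
$$\kappa^{-1}\le\theta_x\le\kappa,\qquad 0<\max\omega_{IJ}\le\kappa\min\omega_{IJ},\qquad p_{xy}\le1-\kappa^{-1}.$$
All other parameters may depend on $n$. Community sizes are arbitrary, and $\omega$ need not be symmetric.

Let $M=(p_{xy})$, diagonal included, and let $d<n$ be its Perron eigenvalue. Since $d$ lies between the extreme row sums, $p_{xy}\asymp d/n$. The Perron vector therefore has comparable entries, so the row sums of $M^{j-1}$ are $\asymp d^{j-1}$. Multiplying by $M$ gives
$$M^j(x,y)\asymp d^j/n\qquad\text{uniformly in }j\ge1,\ x,\ y. \tag{1}$$

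Constants in $\lesssim$ and $\asymp$ depend only on quantities declared fixed. "Whp" means with probability tending to 1, and $O_P,o_P$ denote bounds in probability.

### Landing probabilities

Let $S$ be a deterministic set of $m\ge1$ seeds and let $v=1_S$ be its indicator row vector. In the proofs we also allow $v$ to take values on $S$ between a fixed positive constant and 1. Put
$$N_k=vA^k,\qquad \lambda_k=vM^k,\qquad \ell_k=md^k/n .$$
By (1), $\lambda_k(x)\asymp\ell_k$ for $k\ge1$. As in [12, 16], the landing probabilities are normalized walk counts:
$$p^k=\frac{N_k}{\|N_k\|_1},\qquad \bar p^k=\frac{\lambda_k}{\|\lambda_k\|_1},\qquad \Delta_k=\max_x\left|\frac{p_x^k}{\bar p_x^k}-1\right| .$$
We set $p^k=0$ if $N_k=0$. The prediction has block form $\lambda_k(x)=\theta_xq^k_{c(x)}$, where
$$q_I^1=\sum_{s}v(s)\theta_s\omega_{c(s)I},\qquad q_I^k=\sum_Jq_J^{k-1}\Big(\sum_{y\in V_J}\theta_y^2\Big)\omega_{JI}.$$
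With the linear system normalized in this way, the conclusion of [16] is that $\Delta_k\to0$ in probability when $k$ is fixed and $S$ is a community.

### Standard tools

Let $X$ be a sum of independent variables in $[0,w]$ with $\mathbb EX\le\mu$. The Chernoff and Bernstein inequalities give, for $z\ge\mu$ and an absolute constant $B$,
$$\Pr[X\ge z]\le(e\mu/z)^{z/w},\qquad \Pr\Big[|X-\mathbb EX|>B\big(\sqrt{w\mu\log n}+w\log n\big)\Big]\le n^{-4}. \tag{2}$$
We also use three published results.

- **Le Cam [13].** A sum of independent Bernoulli($p_i$) variables is within total variation distance $\sum p_i^2$ of the Poisson law with the same mean.
- **Lei and Rinaldo [14, Theorem 5.2].** An undirected graph with independent edges of probability at most $d'/n$, where $d'\ge c_0\log n$ for fixed $c_0>0$, has $\|A-\mathbb EA\|\lesssim\sqrt{d'}$ whp. Applied to the bipartite graph with biadjacency matrix $A$, this gives $\|A-M\|\lesssim\sqrt d$ whp in our model when $d\ge c_0\log n$.
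- **Birkhoff [5].** For positive vectors let $\rho(y,z)=\log\max_{i,j}(y_iz_j/y_jz_i)$. A positive matrix contracts $\rho$ by a factor less than 1 that depends only on the ratio of its largest and smallest entries.

## 4 Theoretical Results

The error at step $k$ is governed by the edges into a node and by the walk counts at their tails. For $k\ge3$ let $\Pi_y$ be Poisson with mean $\lambda_{k-1}(y)$. For $k\le2$ let $\Pi_y$ have the law of $N_{k-1}(y)$, which is a constant or a sum of independent Bernoulli variables. With $\phi(z)=e^z-1-z$, define
$$\Lambda_x(t)=\sum_yp_{yx}(1-p_{yx})\,\mathbb E\phi(t\Pi_y),\qquad \mathcal I_x(\epsilon)=\sup_{t\ge0}\big[t\epsilon\lambda_k(x)-\Lambda_x(t)\big].$$
Each $\mathcal I_x$ increases continuously and strictly from 0 to $\infty$. So there is a unique deterministic $\epsilon_k>0$ with
$$\sum_xe^{-\mathcal I_x(\epsilon_k)}=1 .$$
Finally, put
$$L=\min(d,\ell_k),\qquad \eta=\sqrt{\log n/L},\qquad \eta_*=\sqrt{\log n/d}.$$

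**Theorem 1 (Sharp DCSBM random walk concentration).** *Let $S=S_n$ and $k=k_n\ge1$ be arbitrary.*

*(a) If $L=o(\log n)$, then whp $p_x^k=0$ for some $x$, so $\Delta_k\ge1$.*

*(b) If $L\ge c_0\log n$ for a fixed $c_0>0$, then whp $\Delta_k\asymp\eta$, and $\Delta_j\lesssim\eta_*$ for all $j>k$ simultaneously.*

*(c) If in addition $k\ge2$, or more generally $\eta d/n\to0$, then $\Delta_k/\epsilon_k\to1$ in probability.*

*In particular, $\Delta_k\to0$ in probability if and only if $d/\log n\to\infty$ and $md^k/(n\log n)\to\infty$.*

For $k\ge2$ we have $L\ge d^2/n$, so $\eta d/n\to0$ is automatic. Section 6 evaluates $\epsilon_k$ in examples.

For the simple random walk, let $W$ and $\bar W$ be $A$ and $M$ with each row divided by its sum. Put $\Delta_k'=\max_{s,x}|W^k(s,x)/\bar W^k(s,x)-1|$.

**Theorem 2 (Simple random walk).** *Suppose $d/\log n\to\infty$.*

*(a) Assume that $k\ge(1+\delta)\log n/\log d$ for a fixed $\delta>0$, or that $k$ is fixed and $d^k/(n\log n)\to\infty$. Then $\Delta'_k\to0$ in probability, and whp $\Delta_j'\lesssim\eta_*$ for all $j>k$.*

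*(b) If $d^k=o(n\log n)$, then whp $\Delta_k'\ge1$.*

The proof of Theorem 1 uses four lemmas. The first controls block averages and walks that intersect themselves. The second describes the counts at step $k-1$ and bounds their exponential moments without losing a constant factor per step. The third analyzes the last step, and the fourth reduces long walks to short ones.

Throughout the lemmas we assume $d\ge c_0\log n$. Let $H=\lceil3\log n/\log d\rceil$ and $K=2H$. Then
$$K\lesssim\log n/\log d=o(\log n),\qquad B^K\lesssim n/d\quad\text{for every fixed }B. \tag{3}$$
Indeed, $K\le12$ if $d\ge\sqrt n$, and otherwise $B^K=n^{o(1)}$.

### 4.1 Pairs of walks

Give a walk $(\gamma_0,\dots,\gamma_j)$ the weight $v(\gamma_0)$. Call it *self-avoiding* if $\gamma_1,\dots,\gamma_j$ are distinct; the start may recur. Let $Y_j(x)$ be the total weight of self-avoiding walks of length $j$ in $G$ that end at $x$, and let $R_j=N_j-Y_j$. Let $T_j(x)$ be the total weight of self-avoiding walks of length $j$, with any endpoint, that visit $x$ at a positive time.

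Let $G^U$ be $G$ without the edges into the set $U$, and let $Y_j^U\le Y_j$ be the count in $G^U$. We write $G^x$ and $Y^x_j$ when $U=\{x\}$. Then
$$Y_j(x)=\sum_yY_{j-1}^x(y)A_{yx}, \tag{4}$$
and column $x$ of $A$ is independent of $G^x$. Put $\mu_j(x)=\mathbb E[Y_j(x)\mid G^x]$.

We will often know that whp every $G^x$ has some property $\mathcal E_x$. We then bound the probability of a bad event at $x$ conditionally on $G^x$, on the event $\mathcal E_x$, and sum over $x$. The probability that some $\mathcal E_x$ fails is added only once.

**Lemma 1.** *Uniformly over $1\le j\le K$ and deterministic column vectors $f$ with $\|f\|_\infty\le1$:*

*(i) $\mathbb ET_j(x)\lesssim j\ell_j$, and $\mathbb E\|T_j\|_2^2+\mathbb E\big((Y_j-\lambda_j)f\big)^2\lesssim(n\ell_j)^2/d$.*

*(ii) $\mathbb E\|Y_j-\lambda_j\|_2^2\lesssim n(\ell_j+\ell_j^2/d)$. If $v=1_S$, then $\mathbb E\sum_xY_j(x)(Y_j(x)-1)\lesssim n\ell_j^2$.*

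*(iii) $\mathbb E\|R_j\|_1\lesssim n\ell_j/d$, and $\mathbb E\sum_x(R_j(x)-1)_+^2\lesssim\ell_j^2/d$.*

**Proof:** A *shape* is a pair of walks of length $j$, up to relabelling the nodes. Prefix each walk with an edge from an auxiliary root $o$ to its start. Let $\beta$ be the cycle rank (edges minus nodes plus one) of the union of the two rooted walks. Let $2j-r$ be its number of non-root edges. It then has $2j-r-\beta$ nodes other than the root and the starts. The *mass* of a shape is its expected number of copies in $G$ with both starts in $S$.

*Shapes of large rank.* For some constant $B$, every shape has mass at most $B^{j}(n\ell_j)^2d^{-r}n^{-\beta}$. To count shapes, reveal the two walks step by step. A step follows an old edge, creates a node, or creates an edge to an old node. Call the last kind a *collision*; there are exactly $\beta$ of them. Out-degrees are at most $\beta+2$. So the number of shapes with given $\beta$ and $r$ is at most
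$$3^{2j+2}(2j+2)^\beta(\beta+2)^r .$$
Since $\beta+2\le2K+4\le d$, summing and using (3) gives, for fixed $\beta_0$,
$$\text{total mass of shapes with }\beta\ge\beta_0\ \lesssim\ (n\ell_j)^2n^{1-\beta_0}/d. \tag{5}$$
This remains true with an extra factor $j$ on the left.

*Shapes of rank at most two.* Mark the starts, and all nodes whose in-degree or out-degree differs from 1. If $\beta\le2$, the non-root edges split into $O(1)$ directed segments between marked nodes. By (1), summing over the interior of a segment of length $i$ gives $O(d^i/n)$. Hence the mass is $\lesssim(n\ell_j)^2d^{-r}n^{-\beta}$, without the factor $B^j$.

Suppose further that the walks have the same endpoint and that each alone has rank at least $\beta-1$. We claim that there are at most $B^{r+1}$ such shapes for each $r$, with $B$ constant.

Reveal either walk after the other. It has at most one collision, and it cannot end at a new node. Its private edges, if any, therefore form one directed segment that leaves the other walk and returns to it. Shorten each of the two private segments to at most three edges. Non-root edges traversed more than once account for at most $2r$ steps, so the shortened pair has at most $2r+8$ steps. The step-by-step count gives at most $B^{r+1}$ shortened pairs. The original length of each private segment is determined by the length $j$ of its walk, which proves the claim. Consequently,
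$$\text{total mass of these shapes with rank }\beta\text{ and }r\ge r_0\ \lesssim\ (n\ell_j)^2n^{-\beta}d^{-r_0}\qquad(r_0=0,1). \tag{6}$$

*Means.* The sum defining $\lambda_j(x)$ exceeds $\mathbb EY_j(x)$ only by sequences with $\gamma_0=\gamma_1$, or with $\gamma_i=\gamma_{i'}$ for some $1\le i<i'\le j$. By (1),
$$0\le\lambda_j(x)-\mathbb EY_j(x)\lesssim j^2\ell_j/n+(d/n)\lambda_{j-1}(x).$$
By (3), this bias is within the bounds of (i) and (ii). Only pairs sharing an edge contribute to the variances.

*(i).* We have $\mathbb ET_j(x)\le\sum_{i=1}^j\lambda_i(x)(M^{j-i}1)(x)\lesssim j\ell_j$. Both $\mathbb E\|T_j\|_2^2$ and $\operatorname{Var}(Y_jf)$ are at most the mass of self-avoiding pairs, each counted once per node that both walks visit at positive times. Shapes with $\beta\ge1$ are covered by (5). If $\beta=0$, the walks share an initial segment of $r\ge1$ edges and nothing else. These shapes contribute $\lesssim(n\ell_j)^2\sum_{r\ge1}rd^{-r}$.

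*(ii).* Consider pairs with a common endpoint. Identical pairs have mass $\lesssim n\ell_j$, and distinct pairs have $\beta\ge1$. Use (5) for $\beta\ge2$. For $\beta=1$ use (6), with $r_0=1$ for the variance and $r_0=0$ for the factorial moment.

*(iii).* By monotonicity we may take $v=1_S$. A walk that is not self-avoiding has rank at least 1. The count leading to (5), applied to one walk, gives the first bound.

For the second, $(R_j(x)-1)_+^2$ is at most the number of ordered pairs of distinct walks to $x$, neither of them self-avoiding. Shapes with $\beta\ge3$ are covered by (5).

Rank $\beta=1$ is impossible. Neither walk would have a private edge, so both would trace the same graph: a path into one directed cycle, possibly followed by a path out. In that graph a walk from $o$ is determined by its endpoint and length.

For $\beta=2$, by (6) it suffices to show $r\ge1$. If $r=0$, the rooted walks share no edge except possibly a root edge. Each has rank at least 1, so $\beta=2$ forces each to have rank 1 and their intersection to be connected. The intersection contains $o$ and $x$, so both walks start at $x$. Each is then a closed walk of rank 1 with no repeated edge, that is, one turn of a cycle. Such a walk is self-avoiding, a contradiction. ∎

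Each column of $M$ is $d/n$ times a bounded combination of the $C$ vectors $\theta1_{V_J}$. Also $\|Y_{j}-Y_{j}^x\|_1=T_{j}(x)$, and $|\mu_1(x)-\lambda_1(x)|\le1$. Apply Markov's inequality to Lemma 1 at relative accuracy $\delta_n\eta_*$, where $\delta_n=(\log d)^{-1/4}$. The total failure probability is $O(K/(\delta_n^2\log n))=o(1)$. So whp, for all $1\le j\le K$ and all $x$,
$$|\mu_j(x)-\lambda_j(x)|+R_j(x)\le2+o(\eta_*\ell_j),\qquad \|N_j\|_1=(1+o(\eta_*))\|\lambda_j\|_1. \tag{7}$$

### 4.2 The next-to-last step

Put $b=\max(1,\ell_{k-1})$ and $\nu=\min(1,\ell_{k-1})$, so that $L=d\nu$ and $\ell_k=bL$. Let $Z_y=Y_{k-1}(y)/b$ and $Z_y^U=Y^U_{k-1}(y)/b$. Call a sequence of functions $\psi=\psi_n$ on $[0,\infty)$ *tame* if $\psi(0)=0$ and $|\psi'(z)|\le Be^{Bz}$ for a fixed $B$.

In Lemmas 2 and 3 we assume $k\le K$. We also assume either that $v=1_S$, or that $k\ge3$ and $\ell_{k-1}\to\infty$.

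**Lemma 2.** *Let $\psi$ be tame and let $f$ be deterministic and bounded.*

*(i) For each fixed $u>0$, $\ \sum_y(e^{uZ_y}-1)=O_P(n\nu)$.*

*(ii) $\sum_yf(y)\big[\psi(Z_y)-\mathbb E\psi(\Pi_y/b)\big]=o_P(n\nu)$.*

*(iii) If $U$ is deterministic and $|U|\le2n/\log^2n$, then $\sum_y|\psi(Z_y)-\psi(Z_y^U)|$ and $\sum_y(Z_y-Z_y^U)^2$ are $o_P(n\nu)$.*

**Proof:** Write $j=k-1$. The case $j=0$ is immediate, so let $j\ge1$.

*(i).* Let $t=u/b$ and $\Phi_i=\sum_y(e^{tY_i(y)}-1)$. Fix $B$ and put $B_i=Bn\nu(2/d)^{j-i}$. Let $\mathcal A_i$ be the graph property that $\Phi_{i'}\le B_{i'}$ for all $i'<i$. It is preserved by deleting edges. Define
$$h_i(y)=\max_U\ \mathbb E\big[(e^{tY_i^U(y)}-1)\,1\{G^U\in\mathcal A_i\}\big].$$
Then $h_0\le e^utv$.

Let $i\ge1$. If $x\in U$, then $Y_i^U(x)=0$. Otherwise put $U'=U\cup\{x\}$. Applying (4) in $G^U$ gives
$$\mathbb E\big[e^{tY_i^U(x)}-1\mid G^{U'}\big]\le e^\sigma-1\le\sigma e^\sigma,\qquad \sigma=\sum_yp_{yx}\big(e^{tY_{i-1}^{U'}(y)}-1\big).$$
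The event $G^U\in\mathcal A_i$ implies $G^{U'}\in\mathcal A_i$, which implies $\sigma\le p_{\max}B_{i-1}$. Hence, entrywise,
$$h_i\le\exp(p_{\max}B_{i-1})\,h_{i-1}M .$$
The exponents sum to $O(B)$ over $i\le j$, and to $O(B/d)=o(1)$ over $i<j$. For $i<j$ and large $n$, it follows that $\|h_i\|_1\lesssim n\nu d^{i-j}$ with a constant independent of $B$. Markov's inequality at the first index where $\Phi_i>B_i$ gives
$$\Pr[G\notin\mathcal A_j]\le\sum_{i<j}\|h_i\|_1/B_i\lesssim1/B .$$
Also $\mathbb E[\Phi_j1\{G\in\mathcal A_j\}]\lesssim e^{O(B)}n\nu$. Since $B$ is arbitrary, (i) follows.

*Truncation.* The bound $\mathbb Ee^{t\Pi_y}\le\exp(\lambda_j(y)(e^t-1))$ gives
$$\sum_y\mathbb E(e^{u\Pi_y/b}-1)\lesssim n\nu. \tag{8}$$
This holds for every $k$, the case $k=1$ being direct. Replacing $\psi(z)$ by $\psi(\min(z,z_0))$ changes it by at most $e^{-z_0}(e^{(B+1)z}-1)$. By (i) and (8), letting $z_0\to\infty$ after $n$, we may assume that $\psi$ is uniformly bounded and uniformly Lipschitz.

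*(iii).* We have $\|Y_j-Y_j^U\|_1\le\sum_{x\in U}T_j(x)$, whose mean is $o(n\ell_j)$. So $\sum_y(Z_y-Z_y^U)=o_P(n\nu)$, which gives the first claim. Taking $\psi(z)=z^2$ gives the second, because $(Z_y-Z_y^U)^2\le Z_y^2-(Z_y^U)^2$.

*(ii).* If $j=1$, the summands are independent and centered. Their total variance is $O(n\nu)$ and $n\nu\to\infty$, so we are done. For $j\ge2$, pass to a subsequence on which one of three cases holds.

If $\ell_j\to\infty$, Lemma 1(ii) gives $\sum_y\mathbb E|Y_j(y)-\lambda_j(y)|=o(n\ell_j)$. The same holds for $\Pi_y$, and the claim follows.

If $\ell_j\to0$, use $|\psi(z)-\psi(1)z|\lesssim z(z-1)$ for integers $z\ge0$. Lemma 1(i) handles the linear term. The remainders have total mean $O(n\ell_j^2)$, by Lemma 1(ii) for $Y_j$ and directly for $\Pi$.

If $\ell_j\asymp1$, then $d\lesssim\sqrt n$. Fix $y\ne y'$ and let $U=\{y,y'\}$. The expected number of self-avoiding walks to $y$ that visit $y'$ at a positive time is $O(j/n)$. So whp $Y_j(y)=\sum_zY_{j-1}^U(z)A_{zy}$, and likewise for $y'$. Given $G^U$, these two sums are independent.

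By Lemma 1(ii), the terms with $Y_{j-1}^U(z)\ge2$ have total mean $O(d\ell_{j-1}^2)=o(1)$. The other terms are Bernoulli variables with parameters $O(d/n)$. By Lemma 1(i), their total conditional mean is $\lambda_j(y)+o_P(1)$. Le Cam's inequality shows that $(Y_j(y),Y_j(y'))$ is within total variation $o(1)$ of an independent pair $(\Pi_y,\Pi_{y'})$, uniformly in $y\ne y'$. The sum in (ii) therefore has second moment $o(n^2)$. ∎

### 4.3 The last step

We first rescale the rate function. This discussion is deterministic and applies to every $k$ with $L\ge c_0\log n$. Put
$$w_x=\frac{\lambda_k(x)}{\ell_k}\asymp1,\qquad F_x(u)=\frac{\Lambda_x(u\eta/b)}{\log n},\qquad \Gamma_x(a)=\sup_{u\ge0}\,[uaw_x-F_x(u)].$$
Then $\mathcal I_x(a\eta)=\Gamma_x(a)\log n$, so $a_*=\epsilon_k/\eta$ solves $\sum_xn^{-\Gamma_x(a_*)}=1$. Moreover,
$$F_x(u)=\frac1{n\nu}\sum_yf_x(y)\,\mathbb E\psi_u(\Pi_y/b),\qquad f_x(y)=\frac nd\,p_{yx}(1-p_{yx})\asymp1,\qquad \psi_u(z)=\frac{\phi(u\eta z)}{\eta^2}.$$
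Since $\eta=O(1)$, each $\psi_u$ is tame. By (8), $F_x''\lesssim1$ on bounded intervals. Since $\mathbb E\Pi_y^2\ge\max(\mathbb E\Pi_y,(\mathbb E\Pi_y)^2)$, we have $F_x''\gtrsim1$ on $[0,\infty)$. Also $F_x(0)=F_x'(0)=0$, and $F_x(-u)\le F_x(u)$ for $u\ge0$.

It follows that $\min(a,a^2)\lesssim\Gamma_x(a)\lesssim a^2$. As $\min_x\Gamma_x(a_*)\le1\le\max_x\Gamma_x(a_*)$, we get $a_*\asymp1$ and $\Gamma_x(a_*)\ge c_1$ for a constant $c_1>0$. By convexity, for $0<\delta<1$,
$$\Gamma_x((1+\delta)a_*)\ge\Gamma_x(a_*)+c_1\delta,\qquad \Gamma_x((1-\delta)a_*)\le\Gamma_x(a_*)-c_1\delta. \tag{9}$$
For $a\le2a_*$, the supremum defining $\Gamma_x(a)$ is attained in a fixed interval $[0,u_0]$. Thus (9) also shows that $a_*$ is *stable*: replacing the $F_x$ by convex functions that are uniformly $o(1)$-close on bounded intervals changes $a_*$ by $o(1)$.

Let $\tilde\Delta_j=\max_x|N_j(x)/\lambda_j(x)-1|$.

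**Lemma 3.** *Suppose $L\ge c_0\log n$. Then whp $\tilde\Delta_k\asymp\eta$, and $\tilde\Delta_j\lesssim\eta_*$ for all $k<j\le K$. If $\eta d/n\to0$, then $\tilde\Delta_k=\epsilon_k+o_P(\eta)$.*

**Proof:** First assume $\eta d/n\to0$. For $x\in U$ define
$$X_x^U=\frac1{\eta\ell_k}\sum_{y\ne x}Y_{k-1}^U(y)(A_{yx}-p_{yx}),\qquad X_x=X_x^{\{x\}}.$$
We have $\eta\ell_k\to\infty$ and $\eta\ge\eta_*$. So by (4) and (7), it suffices to show that $\max_x|X_x|/w_x=a_*+o_P(1)$.

*Generating functions.* With $g(p,z)=\log(1-p+pe^z)-pz$,
$$\log\mathbb E\big[n^{uX_x^U}\mid G^U\big]=\sum_{y\ne x}g(p_{yx},u\eta Z_y^U).$$
The omitted term $y=x$ is zero for $k\ge2$, and is $O(1)$ for $k=1$ and bounded $u$.

The function $g(p,\cdot)$ is convex, vanishes at 0, and satisfies $0\le g(p,z)\le p\phi(z)$. Its second derivative is $p(1-p)e^z/(1-p+pe^z)^2$. Hence $g(p,z)=(1+o(1))p(1-p)\phi(z)$ when $z$ is bounded and $pz\to0$.

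We use this approximation for $Z_y\le z_0$, and Lemma 2(i) for $Z_y>z_0$. Each $f_x$ is a bounded combination of the $2C$ vectors $\theta1_{V_J}$ and $\theta^21_{V_J}$. So Lemma 2 gives, for any deterministic $U$ with $|U|\le2n/\log^2n$, including $U=\emptyset$,
$$\max_x\sup_{|u|\le u_0+1}\Big|\frac1{\log n}\sum_yg(p_{yx},u\eta Z_y^U)-F_x(u)\Big|=o_P(1). \tag{10}$$
Uniformity in $u$ follows from a finite grid, because both functions are monotone on each half-line and the $F_x$ are uniformly Lipschitz on this interval.

*Upper bound.* Fix $\delta\in(0,1)$. Since $Z^x\le Z$, (10) with $U=\emptyset$ shows that whp every $G^x$ satisfies
$$\mathbb E[n^{\pm uX_x}\mid G^x]\le n^{F_x(u)+c_1\delta/2}\qquad(0\le u\le u_0).$$
For such $G^x$, Markov's inequality and (9) give
$$\Pr\big[|X_x|\ge(1+\delta)a_*w_x\mid G^x\big]\le2n^{-\Gamma_x(a_*)-c_1\delta/2}.$$
These bounds sum to $2n^{-c_1\delta/2}\to0$.

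*Lower bound.* Let $U$ consist of the $\lceil n/\log^2n\rceil$ nodes with the smallest values of $\Gamma_x(a_*)$. Then $\sum_{x\in U}n^{-\Gamma_x(a_*)}\ge1/\log^2n$. Condition on a graph $G^U$ for which the error in (10) is $o(1)$. The variables $X_x^U$, $x\in U$, are now independent.

Let $a=(1-\delta)a_*$, and choose $u\in[0,u_0]$ with $F_x'(u)=aw_x$. Tilt the law of $X_x^U$ by $n^{uX_x^U}$. Under the tilted law, $n^{h(X_x^U-aw_x)}$ has mean $n^{O(h^2)+o(1)}$ for $|h|\le1$. So for each fixed $\delta'>0$, the event $|X_x^U-aw_x|\le\delta'$ has tilted probability $1-o(1)$. Undoing the tilt gives
$$\Pr[X_x^U\ge aw_x-\delta'\mid G^U]\ge n^{-\Gamma_x(a)-u_0\delta'-o(1)}.$$
Take $\delta'=\min(\delta,c_1\delta/(2u_0))$. By (9), the sum of these probabilities over $U$ tends to infinity. So whp some $x\in U$ has $X_x^U\ge aw_x-\delta$.

It remains to restore the walks through $U$. Given $G^x$, the difference $X_x-X_x^U$ is a centered Bernoulli sum with nonnegative coefficients. Since $g(p,-z)\le pz^2/2$ for $z\ge0$, Lemma 2(iii) gives, for fixed $u>0$ and uniformly in $x\in U$,
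$$\log\mathbb E\big[n^{-u(X_x-X_x^U)}\mid G^x\big]\lesssim\frac{u^2\log n}{n\nu}\sum_y(Z_y-Z_y^U)^2=o_P(\log n).$$
With $u=3/\delta$, a union bound shows that whp $X_x\ge X_x^U-\delta$ for all $x\in U$. As $\delta$ is arbitrary, $\tilde\Delta_k=\epsilon_k+o_P(\eta)$. In particular $\tilde\Delta_k\asymp\eta$ whp.

*The order when $k=1$.* This is the only case in which $\eta d/n\to0$ can fail. The $N_1(x)$ are independent Bernoulli sums with means $\lambda_1(x)+O(1)$. Their centered log-generating functions at $u\eta$ are $\asymp u^2\log n$ for $|u|\le2$. Markov's inequality with $u=\pm1$ gives $\tilde\Delta_1\lesssim\eta$ whp. For a small fixed $u>0$, the Paley–Zygmund inequality applied to $e^{u\eta N_1(x)}$ shows that $N_1(x)-\mathbb EN_1(x)\gtrsim\eta\ell_1$ with probability at least $n^{-1/2}$. Independence over $x$ gives $\tilde\Delta_1\gtrsim\eta$ whp.

*Later steps.* For a large constant $B$ we now have $\|Y_k\|_\infty\le B\ell_k$ whp. Suppose $\|Y_{j-1}\|_\infty\le B\ell_{j-1}$, where $k<j\le K$. Given $G^x$, the sum (4) has terms in $[0,B\ell_{j-1}]$, and by (7) its mean is $O(\ell_j)$. By (2), it exceeds $B\ell_j$ with probability at most $(O(1)/B)^d\le n^{-4}$. Again by (2), it is within $O(\eta_*\ell_j)$ of its mean except with probability $n^{-4}$. Induction on $j$, a union bound and (7) finish the proof. ∎

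### 4.4 Long walks

**Lemma 4.** $\ \sup_{j\ge H}\|(p^j-\bar p^j)A^H\|_\infty=O_P(d^{H-1/2}/n)$.

**Proof:** Let $\Xi=A-M$, so that whp $\|\Xi\|\lesssim\sqrt d$. We first show that
$$\sup_{j\ge H}\sqrt n\,\|p^j-\bar p^j\|_2=O_P(d^{-1/2}). \tag{11}$$
The bound at $j=H$ follows from Lemma 1, since $\ell_H\ge n^2$.

Let $s_j=\sqrt n\|p^j\|_2$. The vector $p^{j+1}$ is proportional to $p^jM+p^j\Xi$. The entries of $p^jM$ are $\asymp d/n$, and $\|p^j\Xi\|_1\le\sqrt n\|p^j\Xi\|_2\lesssim s_j\sqrt d$. So for a constant $B$,
$$s_{j+1}\le\frac{Bd+Bs_j\sqrt d}{d/B-Bs_j\sqrt d}$$
whenever the denominator is positive. By induction, whp $s_j\lesssim1$ for all $j\ge H$.

Next, $p^{j+1}M$ is proportional to $p^jM^2+p^j\Xi M$, and entrywise the second term is $O(d^{-1/2})$ times the first. By Birkhoff's theorem, $\rho_j=\rho(p^jM,\bar p^jM)$ satisfies $\rho_{j+1}\le\tau\rho_j+O(d^{-1/2})$ for a constant $\tau<1$. Since $\rho_H=O_P(d^{-1/2})$, the same bound holds for $\sup_{j\ge H}\rho_j$. Substituting into $p^{j+1}\propto p^jM+p^j\Xi$ proves (11).

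Lemma 3, with every node a seed and $k=1$, shows that whp all column sums of $A^i$ are $O(d^i)$ for $i\le H$. Hence, for the coordinate vector $1_x$,
$$\|A^i1_x\|_2\le\|MA^{i-1}1_x\|_2+\|\Xi\|\,\|A^{i-1}1_x\|_2\le\frac{Bd^i}{\sqrt n}+B\sqrt d\,\|A^{i-1}1_x\|_2 .$$
Iterating gives $\|A^H1_x\|_2\lesssim d^H/\sqrt n+(B\sqrt d)^H\lesssim d^H/\sqrt n$, because $(B/\sqrt d)^H\le d^{-H/4}\le n^{-3/4}$. The lemma now follows from (11) and Cauchy–Schwarz. ∎

**Proof of Theorem 1:** We pass to subsequences whenever cases need separating.

*Parts (b) and (c).* For lengths at most $K$, these follow from Lemma 3, since by (7) normalizing changes a bounded relative error by $o(\eta_*)$.

For $j>K$, the vector $p^j$ is proportional to $p^{j-H}A^H$. The vector $\bar p^j$ is proportional to $\bar p^{j-H}M^H$, whose entries are $\asymp d^H/n$. By Lemma 4, we may replace $p^{j-H}$ by $\bar p^{j-H}$ at a relative cost $O_P(d^{-1/2})=o_P(\eta_*)$, uniformly in $j$.

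Every $\bar p^{j-H}$ is a nonnegative combination of the $C$ start vectors $\kappa^{-1}\theta1_{V_J}$. Lemma 3 and (7) apply to each of these at length $H$, since $H\ge3$ and $d^{H-1}/n\ge n$. By linearity, whp $\Delta_j\lesssim\eta_*$ for all $j>K$.

If $k>K$, also apply Lemma 3 and (7) at length $H$ to $v=\bar p^{k-H}/\|\bar p^{k-H}\|_\infty$. This gives $\Delta_k=\epsilon'+o_P(\eta_*)$, where $\epsilon'$ is the value of $\epsilon_H$ for this start vector. In the definitions of both $\epsilon'$ and $\epsilon_k$, we have $\eta=\eta_*$ and the Poisson means tend to infinity. Replacing each $\Pi_y$ by its mean therefore changes $F_x$ by $o(1)$ on bounded intervals. By stability, it changes $\epsilon'$ and $\epsilon_k$ by $o(\eta_*)$. After this replacement the two definitions agree, because they depend only on the directions of $vM^{H-1}$ and $1_SM^{k-1}$, which coincide. So $\Delta_k=\epsilon_k+o_P(\eta)$, and $\epsilon_k\asymp\eta$.

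*Part (a).* If $d=o(\log n)$, the columns of $A$ are independently zero with probability $e^{-O(d)}=n^{-o(1)}$. So whp some node has no incoming edge.

Otherwise we may assume $d\gtrsim\log n$ and $\ell_k=o(\log n)$, which forces $m=o(n)$. Give each $x\notin S$ an independent exponential clock of mean 1. Explore nodes in breadth-first order from $S$. Declare $x$ discovered once the sum of $-\log(1-p_{yx})$ over explored nodes $y$ exceeds its clock. By memorylessness, this has the law of breadth-first search in $G$.

The expected number of nodes within distance $k-1$ of $S$ is $\lesssim\sum_{j<k}n\ell_j\lesssim n\ell_{k-1}$. After they have been explored, the largest of the sums is $O_P(\ell_k)=o_P(\log n)$. The largest clock exceeds $\frac12\log n$ whp, and no walk of length $k$ reaches its node.

The final equivalence follows from (a) and (b), since every subsequence has a further subsequence to which one of them applies. ∎

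### 4.5 The simple random walk

**Proof of Theorem 2:** Part (b) follows from Theorem 1(a) with one seed, since $W^k$ and $A^k$ have the same zero entries. For (a), put $k_*=\log n/\log d>1$.

*Block averages.* Let $D_y$ be the out-degree of $y$. By (2), whp for all $y$ and $J$,
$$D_y=(1+O(\eta_*))\sum_zp_{yz},\qquad W(y,V_J)=\bar W(y,V_J)+O(\eta_*).$$
The rows of $\bar W$ depend only on the community and have entries $\asymp1/n$. The induced chain on communities therefore contracts total variation by a constant factor less than 1. So from any start and at all times, the community distributions under $W$ and $\bar W$ differ by $O(\eta_*)$. Entrywise,
$$W^j\bar W^i=(1+O(\eta_*))\bar W^{j+i}\qquad(j\ge0,\ i\ge1). \tag{12}$$
In particular, $\Delta_j'\lesssim\Delta_i'+\eta_*$ for $j\ge i$. We may thus assume that $k$ is fixed or equals $\lceil(1+\delta)k_*\rceil$, and consider only $j\le k+1$. Then $k\ge2$ and $j/d=o(\eta_*^2)$.

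*Removing a column.* Let $\alpha_j$ be the largest entry of $W^j$, so $\alpha_j\le\alpha_1\lesssim1/d$. Fix $s$, $x$ and $j\ge2$. Define
$$W_x(y,z)=\frac{A_{yz}1\{z\ne x\}}{D_y-A_{yx}+1},\qquad u_y=\frac{W_x^{j-1}(s,y)}{D_y-A_{yx}+1},\qquad Q=\sum_yu_yA_{yx}.$$
The weights $u_y$ depend only on $G^x$ and are $O(\alpha_{j-1}/d)$. Outside column $x$, we have $(1-O(1/d))W\le W_x\le W$. Splitting at the first positive time at which the walk visits $x$ gives
$$Q\le W^j(s,x)\le(1+O(j/d))\,Q+\sum_{i=1}^{j-1}\alpha_i\alpha_{j-i}. \tag{13}$$
Row $s$ of $W^{j-1}-W_x^{j-1}$ has $\ell_1$ norm $O(j/d)$. So (12) gives
$$\mathbb E[Q\mid G^x]=(1+O(\eta_*))\bar W^j(s,x). \tag{14}$$

*The largest entry.* For a large constant $B$, put
$$\tau_i=\frac{\log n}{\max(1,\log(n/d^i))},\qquad \xi_j=\frac{B^{2j-1}}{j^2d^j}\prod_{i=1}^j\tau_i .$$
The $\tau_i$ are nondecreasing and lie in $[1,\log n]$. We claim that whp $\alpha_j\le B/n+\xi_j$ for all $j\le k+1$. This holds for $j=1$.

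Assume the claim up to $j-1$. For a constant $B_1$ independent of $B$, the sum $Q$ has conditional mean at most $\mu=B_1/n$ and weights at most $w=B_1(B/n+\xi_{j-1})/d$. Since $w/\mu\ge n/d^j$, taking $z=e^2\mu+4\tau_jw$ in (2) gives $\Pr[Q\ge z\mid G^x]\le n^{-4}$. Also $\tau_j\xi_{j-1}/d\le4\xi_j/B^2$, and
$$\sum_{i=1}^{j-1}\alpha_i\alpha_{j-i}\le\frac{2B}n\sum_{i=1}^{j-1}\alpha_i+\sum_{i=1}^{j-1}\xi_i\xi_{j-i}\le O\Big(\frac{Bj}{nd}\Big)+\frac{7\xi_j}B. \tag{15}$$
The last step uses the monotonicity of $\tau_i$ and $\sum_i\big(\frac1i+\frac1{j-i}\big)^2\le7$. By (13) and a union bound over $s$ and $x$,
$$\alpha_j\le\frac{2e^2B_1+o(1)}n+\Big(\frac{32B_1}{B^2}+\frac7B\Big)\xi_j .$$
For large $B$ this closes the induction.

*The relative error.* Let $\zeta_j=n\xi_{j-1}\eta_*^2$. Then $n\xi_j\le B^2\zeta_j$, and so $\zeta_{j+1}\le B^2\eta_*^2\zeta_j$. Apply Bernstein's inequality to $Q$ and use (13)–(15). Whp, for every $2\le j\le k+1$ with $\zeta_j\le1$,
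$$\Delta_j'\lesssim\eta_*+\sqrt{\zeta_j}.$$
Both assertions of (a) follow once we show $\zeta_k\to0$.

If $k$ is fixed, then $\zeta_k\lesssim(n\log n/d^k)\prod_{i<k}\tau_i$. When $d^k\ge n^{1+1/(2k)}$, this tends to zero because $\tau_i\le\log n$. Otherwise $d^{k-1}\le n^{1-1/(2k)}$, so $\tau_i\le2k$ for $i<k$, and it again tends to zero.

Now let $k=\lceil(1+\delta)k_*\rceil$. For $i\le k_*-1$ we have $\tau_i=k_*/(k_*-i)$, and the product of these factors is at most $e^{k_*}$. At most $k-k_*+1$ further indices satisfy $i<k$. Hence
$$\zeta_k\le(\log n)^2(eB^2)^{k_*}(B^2\eta_*^2)^{k-k_*}\le(\log n)^2\big[eB^2(B^2\eta_*^2)^\delta\big]^{k_*}.$$
If $d\ge\log^2n$, the bracket is at most $d^{-\delta/3}$, so $\zeta_k\le n^{-\delta/3}\log^2n$. Otherwise the bracket is at most $1/2$ and $k_*\ge\log n/(2\log\log n)$. In both cases $\zeta_k\to0$. ∎

## 5 Consequences for DCSBM-Rank

The DCSBM-Rank algorithm of [16] scores nodes using estimates of the features $p_x^j/\theta_x$. Theorem 1 says which of these features collapse to one value per community. For example, with one seed and the four steps used in [16], the last feature does so exactly when $d\gg(n\log n)^{1/4}$.

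Suppose that $\eta\to0$ at step $k$. Then whp every score $\sum_{j\ge k}a_jp_x^j/\theta_x$ with summable weights $a_j\ge0$ is within a factor $1+O(\eta)$ of a number depending only on $c(x)$ and the weights. This holds for all nodes and all weights at once, so the weights may be chosen after seeing the graph. We do not analyze the estimation of $\theta$.

## 6 Worked Examples

### 6.1 Evaluating the error

If $\eta\to0$, then $F_x(u)=F_x''(0)u^2/2+o(1)$ on bounded intervals. By stability, $\epsilon_k$ is asymptotic to the solution of
$$\sum_x\exp\Big(-\frac{\epsilon^2}{2\sigma_x^2}\Big)=1,\qquad \sigma_x^2=\frac{\sum_yp_{yx}(1-p_{yx})\,\mathbb E\Pi_y^2}{\lambda_k(x)^2}.$$
Take $p_{xy}=d/n\to0$ and $k\ge2$. Theorem 1 then reads
$$\Delta_k=(1+o_P(1))\sqrt{2\log n\Big(\frac1d+\frac n{md^k}\Big)}.$$
The first term comes from the in-degree of the target, and the second from the limited number of walks that reach it.

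In the same model, let both conditions be critical, with $d\sim a\log n$ and $md^{k-1}/n\to\tau\in(0,\infty)$. Then $\Delta_k$ converges in probability to the positive solution $\epsilon$ of
$$\sup_{t\ge0}\Big[t\tau(1+\epsilon)+1-e^{\tau(e^t-1)}\Big]=\frac1a .$$

### 6.2 The two walks have different thresholds

Take one community, with $\theta=1$ on half of the nodes and $\theta=2$ on the rest, and choose $\omega$ so that $d=\log^2n$. Let $k$ be the least integer with $d^k\ge n\log^2n$. By Theorem 1, $\Delta_k\to0$ in probability for a single seed.

Whp the nodes with $\theta=1$ have out-degree $(0.6+o(1))d$, and each has an out-neighbor of the same kind. A trajectory that stays among them has probability at least $(0.7d)^{-k}\ge0.7^{-k}/(n\log^4n)\gg1/n$ under the simple random walk. So $\Delta_k'\to\infty$ in probability. For growing $k$, the hypothesis of Theorem 2(a) therefore cannot be replaced by $d^k\gg n\log n$.

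## 7 Conclusion and Continuation

Theorem 1 replaces the qualitative statement of [16] by a necessary and sufficient condition for all seed sets and walk lengths, together with an asymptotic formula for the error. Theorem 2 locates the corresponding threshold for the simple random walk, though only to first order when the length grows. Section 6.2 shows that an exact criterion for that walk must account for trajectories through nodes of low degree. Our proofs use directed edges, boundedly many communities and comparable degree parameters, and removing any of these assumptions is a natural next problem.
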